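\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\vec{1}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Robust Data-Driven Quasiconcave Optimization\\ with Two Convex Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
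We consider maximizing the worst-case value of a monotone, Lipschitz, quasiconcave objective that is known only through $J$ data points. Wu, Haskell, Huang and Xu solve this problem exactly by a binary search that uses a logarithmic number of convex programs. We show that two convex programs suffice, for every sample size and dimension. Both can be written down in advance, and each has the nonlinear constraints of one binary search step together with $O(J)$ linear constraints. The result extends to permutation invariant and non-monotone objectives. When the feasible set is accessed only through a solver, two programs cannot be reduced to one. We then determine how the count depends on the accuracy of the solver. Suppose that error $\eps$ is allowed and that each normalized program is solved to accuracy $\eps^r$, where $r>1$ is not an integer. For small $\eps$, exactly $\lceil \log(J+1)/\log\lceil r\rceil\rceil$ programs are necessary and sufficient in the worst case. In particular, halving the search range is optimal for $1<r<2$ and can be improved for $r>2$.
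\end{abstract}

\textbf{Keywords:} robust optimization, quasiconcave envelope, convex reformulation, oracle complexity

\section{Introduction}

A decision maker may know the general shape of an objective function while having numerical information about it at only a few points. Robust optimization then scores each decision by the least favorable function consistent with this information. When the shape is quasiconcavity, the worst-case objective is usually not concave, and it is maximized by solving a sequence of convex programs. This paper determines how many such programs are needed.

Decisions $z$ range over a convex compact set $\cZ\subset\R^T$, and a concave mapping $G$ sends them to outcomes in $\R^N$. The data are points $\theta_1,\ldots,\theta_J\in\R^N$ with values $v_1,\ldots,v_J$. The ambiguity set $\cU$ contains the monotone, quasiconcave, $L$-Lipschitz functions with $f(\theta_j)\ge v_j$ for all $j$. The robust problem is
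\begin{equation}\label{prob:robust}
\nu\triangleq\max_{z\in\cZ}\psi(G(z)),\qquad\text{where }\psi(x)\triangleq\inf_{f\in\cU}f(x).
\end{equation}

\citet{WHHX25} formulate Problem~\eqref{prob:robust}, building on the preference robust models of \citet{HXH22} and \citet{WHHX20}. They show that the upper level sets of $\psi$ are polyhedra whose description changes only at the sample values. Their main algorithmic result (Theorem~5.3) is that a binary search over these values finds an exact solution with about $\log_2J$ convex programs. This is the best bound we know of, and we know of no earlier lower bound.

Bisection is also the standard reduction for general quasiconvex programs, see \citet[Section~4.2.5]{BV04} and \citet{AB20}. \citet{Epp05} surveys combinatorial alternatives for problems of bounded dimension. \citet{WPB26} fit a nonconvex objective by a minimum of monotone transforms of convex functions, and minimize the pieces in parallel. Their surrogates are learned and approximate, while ours are explicit and exact.

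Our construction draws on several classical ideas. \citet{dF49}, \citet{Fen53} and \citet{Kan77} study when nested convex sets are the level sets of a concave function. Finitely many strictly nested convex bodies can be interpolated by letting the slopes change fast enough, see \citet{BP22} for a modern account. \citet{SS83} use rapidly growing weights to encode priorities among linear objectives. \citet{MM57} introduce incremental variables for piecewise linear functions. Interpolation does not apply to $\psi$ as a whole, because $\psi$ may have plateaus. We observe that it does apply, with a small formulation, once every second interval between sample values is omitted.

Our lower bound uses a resisting oracle in the sense of \citet{NY83}. The trade-off it establishes is reminiscent of the fusion trees of \citet{FW93}, where one high-precision operation performs several comparisons.

The contributions of this paper are the following:
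\begin{itemize}
\item (Computation) We solve Problem~\eqref{prob:robust} exactly with two convex programs, neither of which depends on the solution of the other (Theorem~\ref{thm:two}). For rational polyhedral instances, one linear program of polynomial size suffices (Corollary~\ref{cor:lp}).

\item (Theory) In a black-box model, we prove that two is the smallest possible number (Theorem~\ref{thm:one}). For inexact solvers, we give upper and lower bounds on the number of programs that agree exactly (Theorem~\ref{thm:tradeoff} and Corollary~\ref{cor:power}).

\item (Modeling) The two-program theorem holds for any norm, any ordering cone, and any compatible finite symmetry group (Theorem~\ref{thm:general}). It therefore also improves the logarithmic bounds of \citet{WHHX25} for their permutation invariant and non-monotone models.
\end{itemize}

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:windows} builds a convex program that handles many levels at once, and Section~\ref{sec:two} derives the two-program algorithm from it. Section~\ref{sec:accuracy} treats solver accuracy and lower bounds, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:general} covers the more general ambiguity sets. The remaining appendices contain the proofs.

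\paragraph{Notation}
We write $[J]=\{1,\ldots,J\}$, $\one$ for the all-ones vector, and $e_n$ for the $n$th unit vector. Vector inequalities are component-wise, and $u$ \emph{dominates} $u'$ if $u\ge u'$. The set of probability vectors in $\R^J$ supported on $[j]$ is $\Delta_j$. For $p\in\Delta_J$, we let $\pi_j(p)\triangleq\sum_{i>j}p_i$. A feasible solution is \emph{$\delta$-optimal} if its objective value is within $\delta$ of the optimum.

\section{Preliminaries}\label{sec:prelim}

The following conditions are in force throughout.

\begin{assumption}\label{assu}
(a) $\cZ$ is nonempty, convex and compact.

(b) Each component of $G:\cZ\to\R^N$ is concave and continuous.
\end{assumption}

Dividing all function values by $L>0$, we take $L=1$. We sort the sample so that $v_1\ge\cdots\ge v_J$, and we fix a number $D>0$ with $D\ge\max_j\|\theta_j-\theta_1\|_\infty$.

\begin{definition}
The ambiguity set $\cU$ consists of all $f:\R^N\to\R$ that are non-decreasing, quasiconcave, $1$-Lipschitz with respect to $\|\cdot\|_\infty$, and satisfy $f(\theta_j)\ge v_j$ for all $j\in[J]$.
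\end{definition}

Admissible functions are defined on all of $\R^N$. This gives the envelope $\psi$ that the programs of \citet{WHHX25} compute. For $\tau\le v_1$, let $\kappa(\tau)\triangleq\max\{j:v_j\ge\tau\}$. Put $\tilde\theta_j\triangleq\theta_j-v_j\one$, and define the polyhedron
\[
\cE\triangleq\Big\{(x,p,\upsilon)\in\R^N\times\Delta_J\times\R:\ x\ge\sum_{j=1}^Jp_j\tilde\theta_j+\upsilon\one\Big\}.
\]
We use the following description of the upper level sets. Appendix~\ref{app:general} proves it in a more general form.

\begin{theorem}[{\citealp[Theorem~4.4]{WHHX25}}]\label{thm:level}
We have $\psi\in\cU$ and $\psi\le v_1$. For $\tau\le v_1$, the inequality $\psi(x)\ge\tau$ holds if and only if $(x,p,\tau)\in\cE$ for some $p\in\Delta_{\kappa(\tau)}$.
\end{theorem}

In particular, $\psi$ is continuous and the maximum in Problem~\eqref{prob:robust} is attained. Each step of the binary search of \citet{WHHX25} solves one of the convex programs
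\begin{equation}\label{prob:Gj}
\mathscr G_j:\quad\max\{\upsilon:\ z\in\cZ,\ p\in\Delta_j,\ (G(z),p,\upsilon)\in\cE\},\qquad j\in[J].
\end{equation}
The purpose of the search is to locate the index $\kappa(\nu)$.

\section{Level Windows}\label{sec:windows}

In this section we merge many of the programs $\mathscr G_j$ into one. We first need a way to score a solution without evaluating $\psi$, since an evaluation would require further optimization. Define the \emph{certified value}
\begin{equation}\label{eq:cert}
c(p,\upsilon)\triangleq\max_{j\in[J]}\min\{v_j,\ \upsilon-D\,\pi_j(p)\},
\end{equation}
which takes $O(J)$ arithmetic operations to compute.

\begin{proposition}\label{prop:cert}
If $(x,p,\upsilon)\in\cE$, then $\psi(x)\ge c(p,\upsilon)$.
\end{proposition}

\begin{definition}[Windows]
A \emph{window} is a nonempty interval $W\subset(-\infty,v_1]$ that contains its right endpoint and on which $\kappa$ is constant. For a list of windows $\cW=(W_1,\ldots,W_m)$, we write $a_i=\inf W_i$, $b_i=\max W_i$ and $j_i=\kappa(b_i)$. The list is \emph{separated} if the gaps $g_i\triangleq a_i-b_{i+1}$ are positive for all $i<m$.
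\end{definition}

To a separated list we attach weights $0<\lambda_1<\cdots<\lambda_m$ by
\begin{equation}\label{eq:weights}
\lambda_m=1,\qquad\lambda_i=\frac{g_i}{g_i+D}\,\lambda_{i+1}\quad(i<m).
\end{equation}
We then define the convex program
\begin{subequations}\label{prob:H}
\begin{align}
\mathscr H(\cW):\quad\min_{z,p,\upsilon,s,y}\quad&\sum_{i=1}^m\lambda_is_i+\sum_{i=1}^{m-1}\lambda_{i+1}g_iy_i\label{H:obj}\\
\text{s.t.}\quad&z\in\cZ,\quad p\in\Delta_{j_m},\quad(G(z),p,\upsilon)\in\cE,\label{H:E}\\
&\upsilon=b_1-\sum_{i=1}^ms_i-\sum_{i=1}^{m-1}g_iy_i,\label{H:level}\\
&0\le s_i\le b_i-a_i\quad(i<m),\qquad s_m\ge0,\label{H:s}\\
&\pi_{j_i}(p)\le y_i\le1\quad(i<m).\label{H:y}
\end{align}
\end{subequations}
Constraint~\eqref{H:E} describes the feasible set of $\mathscr G_{j_m}$. Constraint~\eqref{H:level} divides the shortfall $b_1-\upsilon$ into parts $s_i$ for the windows and parts $g_iy_i$ for the gaps. By \eqref{H:y}, any mass placed on sample points that are inadmissible in $W_i$ must be paid for in the gap below $W_i$. The weights make this payment at least as large as any benefit from those points.

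Every $z\in\cZ$ extends to a feasible solution by taking $s_m$ large. The objective has compact sublevel sets on the feasible set, so an optimal solution exists.

\begin{theorem}\label{thm:windows}
Let $\cW$ be separated, and let $(z,p,\upsilon,s,y)$ be a $\delta$-optimal solution of $\mathscr H(\cW)$, where $\delta\ge0$. Then, for every $\tau\in W_1\cup\cdots\cup W_m$ with $\tau\le\nu$,
\[
\nu\ \ge\ \psi(G(z))\ \ge\ c(p,\upsilon)\ \ge\ \tau-\delta\prod_{i=1}^{m-1}\Big(1+\frac D{g_i}\Big).
\]
\end{theorem}

For $\delta=0$, the theorem says that $\mathscr H(\cW)$ solves Problem~\eqref{prob:robust} whenever some window contains $\nu$. We do not need to know which window it is.

\section{Two Convex Programs}\label{sec:two}

Let $w_1>\cdots>w_H$ be the distinct sample values, and set $w_{H+1}=-\infty$. The \emph{bands} $B_h\triangleq(w_{h+1},w_h]$, $h\in[H]$, are windows that partition $(-\infty,v_1]$. Adjacent bands touch, so they cannot belong to the same separated list. However, the odd bands are separated by the even ones, and the even bands by the odd ones. This gives Algorithm~\ref{algo:two}.

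\begin{algorithm}[ht]
Form $\cW^{\rm odd}=(B_1,B_3,\ldots)$ and $\cW^{\rm even}=(B_2,B_4,\ldots)$\;
Solve $\mathscr H(\cW^{\rm odd})$ and, if $H\ge2$, solve $\mathscr H(\cW^{\rm even})$\;
\Return $z$ and $c(p,\upsilon)$ from the solution with the larger certified value.
\caption{Two-program method for Problem~\eqref{prob:robust}}\label{algo:two}
\end{algorithm}

\begin{theorem}\label{thm:two}
For every sample and every $(\cZ,G)$ satisfying Assumption~\ref{assu}, Algorithm~\ref{algo:two} solves at most two instances of Problem~\eqref{prob:H}. It returns an optimal solution of Problem~\eqref{prob:robust} and the optimal value $\nu$.
\end{theorem}

A count of convex programs is informative only if their size is controlled, since $\mathscr G_1,\ldots,\mathscr G_J$ could be stacked into one program with $J$ copies of $z$. Each of our programs has a single copy of $z$, and the same $N$ constraints involving $G$ as one binary search step. It adds at most $H$ scalar variables and $O(H)$ linear constraints. With the tail sums $\pi_j(p)$ as auxiliary variables, the additions have $O(J)$ nonzero coefficients.

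The weights depend only on the sample, and they have polynomial encoding length when the sample is rational. If the whole instance is rational and polyhedral, then $\nu$ cannot lie arbitrarily close to a sample value without being equal to it. We can then trim the bands slightly and put all of them in one list.

\begin{corollary}\label{cor:lp}
Suppose that the sample is rational, $\cZ$ is a polytope given by rational inequalities, and each component of $G$ is a minimum of finitely many given rational affine functions. Then one can construct in polynomial time a single linear program of the form~\eqref{prob:H} whose optimal solutions all satisfy $\psi(G(z))=c(p,\upsilon)=\nu$.
\end{corollary}

Taking $\cZ$ to be a singleton shows that $\psi$ can be evaluated at a rational point with one linear program.

\section{Solver Accuracy and Lower Bounds}\label{sec:accuracy}

The weights~\eqref{eq:weights} can span an exponentially large range, so Algorithm~\ref{algo:two} may need a very accurate solver. We now show that high accuracy is unavoidable for any method that uses so few programs. We also find the best number of programs at lower accuracy.

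In this section, the sample points and $G(\cZ)$ lie in $[0,1]^N$, and $D=1$. This can be arranged by translating the outcomes and then rescaling outcomes and values by the same factor.

\begin{definition}[Solver model]\label{def:model}
An algorithm knows the sample and may compute freely, but it learns about $(\cZ,G)$ only through \emph{calls}. In a call, it submits a concave function $\Phi:\R^N\to\R$ that is $1$-Lipschitz with respect to $\|\cdot\|_\infty$. It receives some $z\in\cZ$, together with $G(z)$, such that
\[
\Phi(G(z))\ge\max_{z'\in\cZ}\Phi(G(z'))-\delta.
\]
The algorithm \emph{succeeds} if it outputs $z\in\cZ$ with $\psi(G(z))\ge\nu-\eps$. We let $\mathsf Q(J,\eps,\delta)$ be the least number of calls with which a deterministic algorithm succeeds for all dimensions, all samples of size $J$, all $(\cZ,G)$, and all valid answers.
\end{definition}

The Lipschitz bound fixes the scale on which $\delta$ is measured. Each program $\mathscr G_j$ is one call, with $\Phi(x)=\max\{\upsilon:p\in\Delta_j,\ (x,p,\upsilon)\in\cE\}$. Our programs fit the model as well.

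\begin{proposition}\label{prop:call}
For any separated list $\cW$, one call yields a $\delta$-optimal solution of $\mathscr H(\cW)$.
\end{proposition}

The next result shows that Theorem~\ref{thm:two} is best possible in this model. It is consistent with Corollary~\ref{cor:lp}, which uses the encoding length of $(\cZ,G)$.

\begin{theorem}\label{thm:one}
$\mathsf Q(J,0,0)=2$ for all $J\ge2$. The lower bound already holds for $N=2$.
\end{theorem}

For an inexact solver, we use only $k$ windows per call and keep their gaps bounded below. Set $\eta=\eps/2$, and let $\bar w_1>\cdots>\bar w_{\bar H}$ be the distinct numbers among $\eta\lfloor v_j/\eta\rfloor$, $j\in[J]$. The \emph{trimmed bands} are
\begin{equation}\label{eq:trimmed}
\bar B_h\triangleq[\bar w_{h+1}+\eta,\ \bar w_h]\quad(h<\bar H),\qquad\bar B_{\bar H}\triangleq(-\infty,\bar w_{\bar H}].
\end{equation}
Algorithm~\ref{algo:multi} performs a $(k+1)$-way search over them. For $k=1$, it is an inexact variant of the binary search of \citet{WHHX25}.

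\begin{algorithm}[ht]
Initialization: $\mathcal L=(\bar B_1,\ldots,\bar B_{\bar H})$\;
\While{$\mathcal L$ is nonempty}{
Choose a sublist $\cW$ of $\min\{k,|\mathcal L|\}$ windows that splits the rest of $\mathcal L$ into runs of length at most $\lfloor|\mathcal L|/(k+1)\rfloor$\;
Obtain a $\delta$-optimal solution of $\mathscr H(\cW)$, and let $c$ be its certified value\;
\ForEach{$W\in\cW$}{
\lIf{$\max W\le c+\eta$}{delete $W$ and all lower windows from $\mathcal L$}
\lElse{delete $W$ and all higher windows from $\mathcal L$}
}
}
\Return $z$ from the solution with the largest certified value.
\caption{Multiway search for Problem~\eqref{prob:robust}}\label{algo:multi}
\end{algorithm}

\begin{theorem}\label{thm:tradeoff}
Let $J\ge2$ and $k\ge1$ be integers, let $0<\eps\le1$, and put $\beta\triangleq8J(\log_2J)^2\eps$.

(i) If $\delta\le(\eps/3)^k$, then Algorithm~\ref{algo:multi} succeeds with at most $\lceil\log_{k+1}(J+1)\rceil$ calls.

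(ii) If $\beta\le1$ and $\delta\ge\beta^{k+1}$, then $\mathsf Q(J,\eps,\delta)\ge\lceil\log_{k+1}(J+1)\rceil$.

(iii) Under the conditions of (ii), a randomized algorithm that succeeds with probability at least $2/3$ for every instance and every valid solver needs more than $\frac12\lfloor\log_{6k}J\rfloor$ calls in the worst case.
\end{theorem}

Parts (i) and (ii) determine $\mathsf Q$ exactly whenever $\beta^{k+1}\le\delta\le(\eps/3)^k$.

\begin{corollary}\label{cor:power}
For each non-integer $r>1$, there is a constant $C_r$ such that
\[
\mathsf Q(J,\eps,\eps^r)=\left\lceil\frac{\log(J+1)}{\log\lceil r\rceil}\right\rceil\qquad\text{for all }J\ge2\text{ and }0<\eps\le J^{-C_r}.
\]
\end{corollary}

For example, take $J=1023$ and $\eps$ small. The optimal number of calls is $10$ for $1<r<2$, it is $7$ for $2<r<3$, and it is $5$ for $3<r<4$. Part (ii) also limits every two-call method. If $J\ge4$ and $\beta\le1$, then taking $k+1=\lfloor\sqrt J\rfloor$ shows that two calls can guarantee error $\eps$ only when $\delta<\beta^{\lfloor\sqrt J\rfloor}$.

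\section{Conclusion}\label{sec:conclusion}

The number of convex programs needed for robust data-driven quasiconcave maximization does not have to grow with the sample. Two exact programs suffice, and two are necessary with black-box access to the feasible set. With an inexact solver the count is logarithmic in $J$, and the accuracy of the solver sets the base of the logarithm.

These results count convex programs. They do not assert a shorter running time in floating-point arithmetic, and the best choice of $k$ for a particular solver remains an empirical question. In addition, the lower bounds in Theorem~\ref{thm:tradeoff} use dimension $N=J$. We do not know the exact trade-off when $N$ is fixed.

\newpage
\appendix
\numberwithin{equation}{section}

\section{Permutation Invariance and Non-Monotone Functions}\label{app:general}

Fix a norm $\|\cdot\|$ on $\R^N$, a closed convex cone $K$, and a finite group $\Gamma$ of linear isometries that preserve $K$. In this appendix, $\cU$ consists of the quasiconcave, $1$-Lipschitz, $\Gamma$-invariant functions $f:\R^N\to\R$ that satisfy $f(\theta_j)\ge v_j$ for all $j$ and $f(x+y)\ge f(x)$ for all $y\in K$. We take $D\ge\max_j\|\theta_j-\theta_1\|$ with $D>0$. We suppose that $G$ is continuous and $K$-concave, meaning that
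\[
G(tz+(1-t)z')-tG(z)-(1-t)G(z')\in K\qquad\text{for all }z,z'\in\cZ,\ t\in[0,1].
\]
Let $O_j\triangleq\conv(\Gamma\theta_j)$, and define
\[
\cE'\triangleq\Big\{(x,p,\upsilon)\in\R^N\times\Delta_J\times\R:\ \dist\Big(x,\,K+\sum_jp_jO_j\Big)\le\sum_jp_jv_j-\upsilon\Big\}.
\]
This set is closed and convex. Membership is preserved when we lower $\upsilon$ or add an element of $K$ to $x$. Hence $(G(z),p,\upsilon)\in\cE'$ is a convex constraint.

\begin{theorem}\label{thm:general}
In this setting, Theorem~\ref{thm:level}, Proposition~\ref{prop:cert}, Theorem~\ref{thm:windows} and Theorem~\ref{thm:two} hold with $\cE'$ in place of $\cE$.
\end{theorem}

\begin{proof}
For $\tau\le v_1$, let $A_\tau$ be the set of $x$ such that $(x,p,\tau)\in\cE'$ for some $p\in\Delta_{\kappa(\tau)}$. Any $x\in A_\tau$ can be written as
\[
x=y+\sum_{j\le\kappa(\tau)}p_j\big(o_j+(v_j-\tau)b\big),\qquad y\in K,\quad o_j\in O_j,\quad\|b\|\le1.
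\]
Let $f\in\cU$. Invariance and quasiconcavity give $f(o_j)\ge v_j$. The Lipschitz bound then gives $f(o_j+(v_j-\tau)b)\ge\tau$ for $j\le\kappa(\tau)$. By quasiconcavity and monotonicity along $K$, we obtain $f(x)\ge\tau$. Thus every $f\in\cU$ majorizes
\[
f_0(x)\triangleq\sup\{\tau\le v_1:x\in A_\tau\}.
\]

The sets $A_\tau$ are convex and $\Gamma$-invariant, with $A_\tau+K\subset A_\tau$ and $\theta_j\in A_{v_j}$. Moreover, if $x\in A_\tau$ and $\|x'-x\|\le t$, then $x'\in A_{\tau-t}$. It follows that the sets are nested and that $f_0$ is finite and $1$-Lipschitz. The supremum defining $f_0$ is attained, because $\kappa$ is constant on a left neighborhood of each level, $\cE'$ is closed, and each $\Delta_j$ is compact. Therefore $\{f_0\ge\tau\}=A_\tau$. This shows that $f_0\in\cU$, so $\psi=f_0$, which is the assertion of Theorem~\ref{thm:level}.

Next let $(x,p,\upsilon)\in\cE'$ and $j\in[J]$. Obtain $p'\in\Delta_j$ from $p$ by moving the mass $\pi_j(p)$ to index $1$. Every point of $O_i$ is within distance $D$ of $O_1$, so the distance in the definition of $\cE'$ grows by at most $D\pi_j(p)$. The sum $\sum_ip_iv_i$ does not decrease. Hence $(x,p',\tau)\in\cE'$ for $\tau=\min\{v_j,\upsilon-D\pi_j(p)\}$. Since $\kappa(\tau)\ge j$, we get $\psi(x)\ge\tau$, which is Proposition~\ref{prop:cert}.

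The proofs of Theorems~\ref{thm:windows} and~\ref{thm:two} below use $\cE$ only through these two results, so they apply unchanged.
\end{proof}

The base model has $\|\cdot\|=\|\cdot\|_\infty$, $K=\R^N_{\ge0}$ and trivial $\Gamma$. There, for $t\ge0$, we have $\dist(x,K+y)\le t$ if and only if $x\ge y-t\one$. Since $\sum_jp_jv_j-\tau\ge0$ for $p\in\Delta_{\kappa(\tau)}$, the sets $\cE$ and $\cE'$ agree on the triples that appear in Theorem~\ref{thm:level}. This proves that theorem as stated.

In the permutation invariant model of \citet{WHHX25}, $\Gamma$ permutes blocks of coordinates. As in their formulation, Birkhoff's theorem describes $p_jO_j$ by a nonnegative square matrix with all row and column sums equal to $p_j$. The constraints describing $\cE'$ therefore have polynomial size. Their non-monotone model is the case $K=\{0\}$, where $K$-concavity means that $G$ is affine.

\section{Proofs for Section~\ref{sec:windows}}

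\subsection{Proof of Proposition~\ref{prop:cert}}

For every $i$, we have $\tilde\theta_1-\tilde\theta_i=\theta_1-\theta_i-(v_1-v_i)\one\le D\one$. Fix $j$, and obtain $p'\in\Delta_j$ from $p$ by moving the mass $\pi_j(p)$ to index $1$. Then
\[
x\ge\sum_ip_i\tilde\theta_i+\upsilon\one\ge\sum_ip'_i\tilde\theta_i+\big(\upsilon-D\pi_j(p)\big)\one.
\]
For $\tau=\min\{v_j,\upsilon-D\pi_j(p)\}$, this gives $(x,p',\tau)\in\cE$ and $\kappa(\tau)\ge j$. Theorem~\ref{thm:level} yields $\psi(x)\ge\tau$, and we maximize over $j$.\qed

\subsection{Proof of Theorem~\ref{thm:windows}}

The first inequality holds because $z\in\cZ$, and the second is Proposition~\ref{prop:cert}. For the third, suppose that $\tau\in W_h$ and $\tau\le\nu$. Let $z^*$ solve Problem~\eqref{prob:robust}. Since $\kappa(\tau)=j_h$, Theorem~\ref{thm:level} provides $p^*\in\Delta_{j_h}$ with $(G(z^*),p^*,\tau)\in\cE$. Set
\[
s_i^*=\begin{cases}b_i-a_i,&i<h,\\ b_h-\tau,&i=h,\\ 0,&i>h,\end{cases}
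\qquad\qquad
y_i^*=\begin{cases}1,&i<h,\\ 0,&i\ge h.\end{cases}
\]
Then $(z^*,p^*,\tau,s^*,y^*)$ is feasible for $\mathscr H(\cW)$. Indeed, the right side of \eqref{H:level} telescopes to $\tau$, and \eqref{H:y} holds because $j_i\ge j_h$ for $i\ge h$.

Subtracting the two instances of \eqref{H:level} gives
\[
\tau-\upsilon=\sum_{i=1}^m(s_i-s_i^*)+\sum_{i=1}^{m-1}g_i(y_i-y_i^*).
\]
Write $F(s,y)$ for the objective \eqref{H:obj}. By $\delta$-optimality and this identity,
\begin{align*}
\delta&\ge F(s,y)-F(s^*,y^*)\\
&=\lambda_h(\tau-\upsilon)+\sum_{i=1}^m(\lambda_i-\lambda_h)(s_i-s_i^*)+\sum_{i=1}^{m-1}(\lambda_{i+1}-\lambda_h)\,g_i\,(y_i-y_i^*).
\end{align*}
Every term of the two sums is nonnegative:
\begin{itemize}
\item For $i<h$, the differences of weights are nonpositive, and $s_i^*,y_i^*$ are at their upper bounds.
\item For $i>h$, the differences of weights are positive, and the starred variables are zero.
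\item For $i=h$, the term of the first sum vanishes. If $h<m$, then \eqref{eq:weights} gives $(\lambda_{h+1}-\lambda_h)g_h=D\lambda_h$. The term of the second sum is therefore $D\lambda_hy_h\ge D\lambda_h\pi_{j_h}(p)$.
\end{itemize}
If $h=m$, then $\pi_{j_h}(p)=0$ by \eqref{H:E}. In either case,
\[
\delta\ge\lambda_h\big(\tau-\upsilon+D\pi_{j_h}(p)\big).
\]
Thus $\upsilon-D\pi_{j_h}(p)\ge\tau-\delta/\lambda_1$. Since $v_{j_h}\ge\tau$, taking $j=j_h$ in \eqref{eq:cert} gives $c(p,\upsilon)\ge\tau-\delta/\lambda_1$. Finally, $1/\lambda_1=\prod_{i<m}(1+D/g_i)$ by \eqref{eq:weights}.\qed

\section{Proofs for Section~\ref{sec:two}}

\subsection{Proof of Theorem~\ref{thm:two}}

The gap between $B_h$ and $B_{h+2}$ is $w_{h+1}-w_{h+2}>0$, so both lists are separated. Since $\nu\le v_1$, some band contains $\nu$. Apply Theorem~\ref{thm:windows} to the list containing that band, with $\tau=\nu$ and $\delta=0$. Its solution has certified value $\nu$. The returned solution has certified value at least as large. By Proposition~\ref{prop:cert}, it satisfies $\nu\ge\psi(G(z))\ge c(p,\upsilon)\ge\nu$.\qed

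\subsection{Proof of Corollary~\ref{cor:lp}}

Let $\nu_j$ be the optimal value of $\mathscr G_j$. Theorem~\ref{thm:level} gives $\nu\ge\min\{v_j,\nu_j\}$ for all $j$, with equality for $j=\kappa(\nu)$. Each $\mathscr G_j$ is a rational linear program with a finite optimum. By Cramer's rule, we can compute in polynomial time an integer $\Lambda$ that bounds the denominators of all $v_j$ and $\nu_j$, without solving these programs.

Any two distinct numbers among $\nu,v_1,\ldots,v_J$ then differ by at least $\Lambda^{-2}$. The intervals $[w_{h+1}+\Lambda^{-2},w_h]$ for $h<H$, together with $(-\infty,w_H]$, therefore form a separated list $\cW$, and one of them contains $\nu$. With $D=1+\max_j\|\theta_j-\theta_1\|_\infty$, the weights are $\lambda_i=(1+D\Lambda^2)^{i-H}$. They have polynomial encoding length. The program $\mathscr H(\cW)$ is linear, and Theorem~\ref{thm:windows} with $\tau=\nu$ and $\delta=0$ gives the claim.\qed

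\section{Proofs for Section~\ref{sec:accuracy}}

\subsection{Proof of Proposition~\ref{prop:call}}

Remove $z$ from $\mathscr H(\cW)$ and replace $G(z)$ by a parameter $x\in\R^N$. Let $-\Phi(x)$ be the optimal value of the resulting linear program. Then $\Phi$ is finite, concave and non-decreasing. Raising $s_m$ and lowering $\upsilon$ by $t\ge0$ shows that $\Phi(x-t\one)\ge\Phi(x)-t$, because $\lambda_m=1$. Together with monotonicity, this makes $\Phi$ $1$-Lipschitz.

Submit $\Phi$, and let $z$ be the answer. An optimal solution of the linear program at $x=G(z)$ extends $z$ to a $\delta$-optimal solution of $\mathscr H(\cW)$. This last step needs no further access to $(\cZ,G)$.\qed

\subsection{Proof of Theorem~\ref{thm:one}}

Theorem~\ref{thm:two} and Proposition~\ref{prop:call} give the upper bound. For the lower bound, take $N=2$ and the sample $\theta_1=(1,1)$, $v_1=1$, $\theta_2=(0,\frac12)$, $v_2=\frac12$. By Theorem~\ref{thm:level}, the upper level set is $\{x\ge(\tau,\tau)\}$ for $\frac12<\tau\le1$, and $\{x\ge(\tau-\frac12,\tau)\}$ for $\tau\le\frac12$. Hence
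\[
\psi(x)=\min\big\{x_2,\max\{x_1,\tfrac12\}\big\}\qquad\text{on }[0,1]^2.
\]
If $J>2$, we add points of the square with value $0$, which does not change $\cU$.

Let $G$ be the identity. Suppose that an algorithm always succeeds with one call $\Phi$, which cannot depend on $\cZ$. On receiving an answer $x$, it must output $x$, because $\cZ=\{x\}$ is consistent with that answer. So, on every segment in the square, every maximizer of $\Phi$ also maximizes $\psi$.

Put $o=(\frac12,\frac12)$ and $\bar\theta=(\theta_1+\theta_2)/2=(\frac12,\frac34)$, and let $0<t\le\frac14$. On each of the segments
\[
[o,\ \theta_1],\qquad[o-te_2,\ \theta_2],\qquad[\bar\theta,\ o+t\one],
\]
the second endpoint is the unique maximizer of $\psi$, and hence of $\Phi$. Letting $t\downarrow0$ gives
\[
\Phi(\theta_1)>\Phi(o),\qquad\Phi(\theta_2)\ge\Phi(o),\qquad\Phi(o)\ge\Phi(\bar\theta).
\]
By concavity, the first two inequalities imply $\Phi(\bar\theta)>\Phi(o)$. This contradicts the third.\qed

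\subsection{Proof of Theorem~\ref{thm:tradeoff}(i)}

The trimmed bands are nonempty because the $\bar w_h$ are distinct multiples of $\eta$. For $\tau\in\bar B_h$, we have $v_j\ge\tau$ if and only if $\eta\lfloor v_j/\eta\rfloor\ge\bar w_h$. Thus each $\bar B_h$ is a window. Every sublist is separated, with gaps at least $\eta$. For a sublist of at most $k$ windows, the error term in Theorem~\ref{thm:windows} is at most
\begin{equation}\label{eq:err}
\delta(1+2/\eps)^{k-1}\le(\eps/3)^k(3/\eps)^{k-1}\le\eta.
\end{equation}

We first count the calls. Let $n=|\mathcal L|$. The required sublist exists because $n-k\le(k+1)\lfloor n/(k+1)\rfloor$. Each tested window is deleted along with one of its two sides, so the surviving windows lie in a single run. At most $\lfloor n/(k+1)\rfloor$ of them remain. Since $\bar H\le J$, the list is empty after at most $\lceil\log_{k+1}(J+1)\rceil$ calls.

Next we bound the error. A level at most $v_1$ that is not in a trimmed band lies in some interval $(\bar w_h,\bar w_h+\eta)$. So some trimmed band $W^*$ contains a level $\tau$ with $\nu-\eta<\tau\le\nu$. Consider the iteration that deletes $W^*$, and let $c$ be its certified value. There are three cases:
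\begin{itemize}
\item $W^*$ is tested. Then $c\ge\tau-\eta$ by Theorem~\ref{thm:windows} and \eqref{eq:err}.
\item $W^*$ lies below a tested window $W$ with $\max W\le c+\eta$. Then $\tau\le c+\eta$.
\item $W^*$ lies above a tested window $W$ with $\max W>c+\eta$. Then $\max W<\tau\le\nu$, so Theorem~\ref{thm:windows} gives $c\ge\max W-\eta$. This case is therefore impossible.
\end{itemize}
Hence $c\ge\tau-\eta>\nu-\eps$. By Proposition~\ref{prop:cert}, the returned decision has value at least $c$.\qed

\subsection{Proof of Theorem~\ref{thm:tradeoff}(ii) and (iii)}

We arrange a family of feasible sets in a tree. We then show that, for any call, all but $k$ children of a node admit an answer that is valid for every feasible set below that child.

\paragraph{The instances.}
Let $M\ge2$ be an integer, chosen below, and let $q=\lfloor\log_MJ\rfloor$. If $q=0$, both claims only say that at least one call is needed. This holds because no output is feasible for two different singletons $\cZ$. Assume from now on that $q\ge1$. Take $N=J$, let $G$ be the identity, and define
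\[
\omega_j=\sum_{n<j}e_n,\qquad\theta_j=\one-\omega_j,\qquad v_j=-2\eps j,\qquad\alpha=\frac1{2q},\qquad\rho=4qJ\eps.
\]
Since $q\le\log_2J$, we have $\rho/\alpha=8q^2J\eps\le\beta\le1$. Consequently,
\begin{equation}\label{eq:params}
\rho\le\alpha\le\tfrac12,\qquad\rho\,(\rho/\alpha)^k\le\beta^{k+1}\le\delta.
\end{equation}

For a nonempty polytope $S\subset[0,1]^N$, define the feasible set
\[
\cZ(S)\triangleq\{x:0\le x\le\one-u\text{ for some }u\in S\}.
\]
To a call $\Phi$ we associate the loss
\[
\ell(u)\triangleq-\max\{\Phi(x):0\le x\le\one-u\},\qquad u\in[0,1]^N,
\]
and we fix a maximizer $x(u)$ for each $u$. The function $\ell$ is convex and non-decreasing. It is also $1$-Lipschitz: if $x$ is feasible for $u$, then the component-wise minimum of $x$ and $\one-u'$ is feasible for $u'$ and lies within $\|u-u'\|_\infty$ of $x$. Whenever $u$ is a $\delta$-minimizer of $\ell$ on $S$, the point $x(u)$ is a valid answer for $\cZ(S)$.

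Consider the complete $M$-ary tree of depth $q$ with root $[M^q]$. Its nodes are integer intervals, and each internal node is divided into $M$ consecutive children of equal length. For a node $I$, write $\omega(I)=\omega_{\min I}$ and $e(I)=e_{\max I}$. Set $P(\text{root})=\emptyset$. For a child $I'$ of $I$, define
\begin{align*}
R(I')&\triangleq\conv\big(P(I)\cup\{\omega(I)+\rho\,e(I')\}\big),\\
P(I')&\triangleq\{(1-t)u+t\,\omega(I'):u\in R(I'),\ 0\le t\le\alpha\}.
\end{align*}
The set $P(I')$ is a polytope, namely the convex hull of $R(I')$ and $(1-\alpha)R(I')+\alpha\,\omega(I')$. For every node, let $C(I)\triangleq\conv(P(I)\cup\{\omega(I)\})$. For a non-root node, we equivalently have $C(I')=\conv(R(I')\cup\{\omega(I')\})$.

\begin{lemma}\label{lem:tree}
(a) If $I'$ is a descendant of $I$, then $P(I)\subset P(I')$, and every point of $C(I')$ dominates a point of $C(I)$.

(b) Every $u\in C(I)$ lies in $[0,1]^N$ and satisfies $u_n\le\rho$ for all $n\in I$.

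(c) For a leaf $I=\{j\}$, no output is successful for both $\cZ(P(I))$ and $\cZ(C(I))$.
\end{lemma}

\begin{proof}
Let $I'$ be a child of $I$. Then $P(I)\subset R(I')\subset P(I')$. The set $C(I')$ is the convex hull of $P(I)$ and the two points $\omega(I)+\rho e(I')$ and $\omega(I')$. Both points dominate $\omega(I)$, lie in the cube, and have coordinates at most $\rho$ on $I'$. Since $C(\text{root})=\{0\}$, parts (a) and (b) follow by induction.

For (c), let $I_0,\ldots,I_q=\{j\}$ be the path from the root, and put $\xi=\sum_{d=1}^qe(I_d)$. We claim that $\langle\xi,u\rangle\ge(1-\alpha)^d\rho$ on $P(I_d)$. This is vacuous for $d=0$. The point added in forming $R(I_d)$ has inner product at least $\rho$ with $\xi$, so the bound for $d-1$ holds on all of $R(I_d)$. Passing to $P(I_d)$ loses at most a factor $1-\alpha$, which proves the claim. By Bernoulli's inequality,
\begin{equation}\label{eq:margin}
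\langle\xi,u\rangle\ge\rho/2=2qJ\eps\qquad\text{for all }u\in P(I_q).
\end{equation}

Now define
\[
f(x)=\max\big\{v_j-2\eps,\ v_1-\langle\xi,\one-x\rangle/q\big\}.
\]
This is a non-decreasing function of $\langle\xi,x\rangle$, with $\xi\ge0$ and $\|\xi\|_1=q$. It is therefore monotone, quasiconcave and $1$-Lipschitz. The vector $\xi$ is supported on indices at least $j$. So for $i\le j$, we have $\langle\xi,\omega_i\rangle=0$ and $f(\theta_i)=v_1\ge v_i$. For $i>j$, we have $f(\theta_i)\ge v_j-2\eps\ge v_i$. Thus $f\in\cU$.

Since $v_1-2J\eps\le v_j-2\eps$, inequality \eqref{eq:margin} gives $\psi\le f=v_j-2\eps$ on $\cZ(P(I_q))$. On the other hand, $\cZ(C(I_q))$ contains $\theta_j$, so its optimal value is at least $v_j$. An output that is feasible for the first set thus has error at least $2\eps$ for the second.
\end{proof}

\paragraph{One call.}
Fix a loss $\ell$. We call a non-root node $I'$ \emph{hidden} if $P(I')$ contains a $\delta$-minimizer of $\ell$ on $C(I')$, and \emph{exposed} otherwise. For a hidden node, select such a point $u$ by a fixed rule, and call $x(u)$ the \emph{answer of $I'$}.

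Let $I''$ be any leaf contained in a hidden node $I'$. By Lemma~\ref{lem:tree}(a) and the monotonicity of $\ell$, we have $u\in P(I'')\subset C(I'')$ and $\min_{C(I'')}\ell\ge\min_{C(I')}\ell$. The answer of $I'$ is therefore valid for both $\cZ(P(I''))$ and $\cZ(C(I''))$.

\begin{lemma}\label{lem:exposed}
For every call, each internal node has at most $k$ exposed children.
\end{lemma}

\begin{proof}
Let $I^1,\ldots,I^M$ be the children of $I$ in increasing order. Put $\ell_0=\min_{C(I)}\ell$, and define
\[
\sigma_i(t)\triangleq\min_{u\in C(I)}\ell\big(u+t\,e(I^i)\big)-\ell_0,\qquad0\le t\le\alpha.
\]
The arguments of $\ell$ lie in the cube by Lemma~\ref{lem:tree}(b) and \eqref{eq:params}. Each $\sigma_i$ is convex, with $\sigma_i(0)=0$ and $\sigma_i(t)\le t$.

Any $u\in C(I)$ is a convex combination of $\omega(I)$ and points of $P(I)$. Replacing $\omega(I)$ by $\omega(I)+\rho e(I^i)$ in this combination gives a point of $R(I^i)\subset P(I^i)$ that is dominated by $u+\rho e(I^i)$. Together with Lemma~\ref{lem:tree}(a), this yields
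\begin{equation}\label{eq:sandwich}
\ell_0\le\min_{C(I^i)}\ell\le\min_{P(I^i)}\ell\le\ell_0+\sigma_i(\rho).
\end{equation}

Suppose that $I^i$ is exposed. The two middle terms of \eqref{eq:sandwich} then differ by more than $\delta$, so
\begin{equation}\label{eq:large}
\sigma_i(\rho)>\delta.
\end{equation}
Moreover, a minimizer $u^*$ of $\ell$ on $C(I^i)$ lies outside $P(I^i)$. Thus $u^*=(1-t)u+t\,\omega(I^i)$ with $u\in R(I^i)$ and $t>\alpha$. The point $u$ dominates some $u'\in C(I)$. For every $h<i$, we have $\omega(I^i)\ge\omega(I)+e(I^h)$, and hence
\[
u^*\ge\big((1-t)u'+t\,\omega(I)\big)+\alpha\,e(I^h).
\]
The point in parentheses belongs to $C(I)$. Using \eqref{eq:sandwich}, we get $\ell_0+\sigma_h(\alpha)\le\ell(u^*)\le\ell_0+\sigma_i(\rho)$. By the convexity of $\sigma_h$,
\begin{equation}\label{eq:growth}
\sigma_h(\rho)\le(\rho/\alpha)\,\sigma_h(\alpha)\le(\rho/\alpha)\,\sigma_i(\rho)\qquad\text{for all }h<i.
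\end{equation}

If children with indices $i_0<\cdots<i_k$ were all exposed, then \eqref{eq:large}, \eqref{eq:growth} and \eqref{eq:params} would give
\[
\delta<\sigma_{i_0}(\rho)\le(\rho/\alpha)^k\sigma_{i_k}(\rho)\le(\rho/\alpha)^k\rho\le\delta,
\]
a contradiction.
\end{proof}

\paragraph{Part (ii).}
Take $M=k+1$, and consider a deterministic algorithm that makes at most $q$ calls. We may assume that it makes exactly $q$. The solver starts at the root. At each call, it moves to a hidden child of its current node, which exists by Lemma~\ref{lem:exposed}, and returns the answer of that child.

After $q$ calls it reaches a leaf $I$. All answers are valid for both $\cZ(P(I))$ and $\cZ(C(I))$. By Lemma~\ref{lem:tree}(c), the output fails on one of these instances. Hence
\[
\mathsf Q(J,\eps,\delta)\ge q+1=\lceil\log_{k+1}(J+1)\rceil.
\]

\paragraph{Part (iii).}
Take $M=6k$, and consider an algorithm that makes at most $q/2$ calls. Draw a uniformly random path $I_0,\ldots,I_q$ from the root to a leaf. Use an independent fair coin to choose between $\cZ(P(I_q))$ and $\cZ(C(I_q))$.

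At each call, the solver examines the not yet examined nodes among $I_1,\ldots,I_q$ in order. It stops at the first one that is hidden for this call, and returns its answer. Let $E$ be the event that, at some call, it runs out of nodes. From that point on, it returns arbitrary valid answers. The event $E$ does not depend on the coin.

Fix the random seed of the algorithm. Whether $I_d$ is examined, and for which loss, is determined by $I_1,\ldots,I_{d-1}$. Given these nodes, $I_d$ is a uniformly random child of $I_{d-1}$. By Lemma~\ref{lem:exposed}, it is examined and found exposed with probability at most $k/M=1/6$. The expected number of nodes found exposed is therefore at most $q/6$.

On $E$, all $q$ nodes are examined and at most $q/2-1$ are found hidden. Markov's inequality gives
\[
\Pr(E)\le\frac{q/6}{q/2+1}<\frac13.
\]
Outside $E$, the output does not depend on the coin. By Lemma~\ref{lem:tree}(c), it then succeeds for at most one of the two outcomes of the coin. The success probability is thus at most $(1+\Pr(E))/2<2/3$. Averaging over the seed, we obtain a fixed instance and a valid solver for which the algorithm succeeds with probability less than $2/3$.\qed

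\subsection{Proof of Corollary~\ref{cor:power}}

Let $k=\lfloor r\rfloor$, so that $k<r<k+1=\lceil r\rceil$. For $J\ge2$, we have $\beta\le J^6\eps$. Choose $C_r$ large enough that $\eps\le J^{-C_r}$ implies both $\eps^{r-k}\le3^{-k}$ and $\eps^{k+1-r}\le J^{-6(k+1)}$. Then
\[
\beta^{k+1}\le\eps^r\le(\eps/3)^k\le1,
\]
so parts (i) and (ii) of Theorem~\ref{thm:tradeoff} both apply with $\delta=\eps^r$.\qed

\end{document}
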